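\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vp}{\bm{\varphi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Stability of Manifold Neural Network Policies\\ via a Commutator Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the stability of Manifold Neural Networks (MNNs), which model resource allocation policies in large wireless systems. Wang, Ruiz, Eisen and Ribeiro bounded the change in the output of an MNN under an absolute perturbation of the Laplace-Beltrami operator, using Weyl's inequality and the Davis-Kahan theorem. We give a short proof of their theorem from Parseval's identity and the fundamental theorem of calculus. After a filter is rounded to a constant on each group of eigenvalues, one commutator identity handles all the groups together. The same argument improves the bound: the factor $\pi N$, where $N$ is the number of groups, becomes $\min\{\pi N,5\}$.
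\end{abstract}

\section{Introduction}\label{sec:intro}

A learned resource allocation policy has to work on channel states that are noisy and that differ from those seen in training. Graph neural networks are a common choice of policy \cite{eisen2020}, but their standard stability bounds deteriorate as nodes are added \cite{gama2020}. This has led to the study of their continuous limits, called Manifold Neural Networks (MNNs) \cite{wang2021riemannian,wang2024deformations}. The main theorem of Wang, Ruiz, Eisen and Ribeiro \cite[Theorem 1]{wang2021wireless} says that an MNN is stable to additive perturbations of the Laplace-Beltrami operator when its filters are Lipschitz and nearly constant on each of $N$ separated groups of eigenvalues.

The proof in \cite{wang2021wireless} splits each filter into components and follows the eigenvalues and eigenfunctions separately. Eigenvalues are controlled by Weyl's inequality. Eigenfunctions are controlled by the Davis-Kahan theorem \cite{davis1970} in its form for arbitrary separated sets \cite{bhatia1983,seelmann2014}, which rests on an extremal problem in Fourier analysis. Adding the errors over the groups produces the factor $N$.

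Here we prove the theorem with neither tool. We round the filter to a constant on each group and write the change in the rounded filter as $\bG-\bG'=\bG\bT-\bT\bG'$. The operator $\bT$ is explicit and is the same for all groups, and its norm is bounded by one elementary integral. Since there is no sum over groups, the resulting bound does not grow with $N$.

The ingredients have precedents. Comparing a filter with a constant on each group is already part of \cite{wang2021wireless}, and the passage from filters to networks is the recursion of \cite{gama2020,wang2021wireless}. The identity is a discrete instance of the double operator integral calculus of Birman and Solomyak \cite{birman2003}. The truncated reciprocal that defines $\bT$, with the constant $\sqrt{8/3}$, is due to Aleksandrov and Peller \cite[Corollary 3.3]{aleksandrov2011}, who estimate it through the Fourier transform. We instead bound point values by integrals and then apply Parseval's identity. This is the device of Gallagher's proof of the large sieve \cite{gallagher1967}, and it is close to the Sobolev criteria of \cite{birman2003}. Our contribution is to combine these ideas into a self-contained proof of the stability theorem.

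Section \ref{sec:resource} recalls the policy model. Section \ref{sec:stability} states the theorem, and Section \ref{sec:comparison} compares the two arguments. The complete proof is in Appendix \ref{app:proof}.

\section{Resource Allocation on Manifolds}\label{sec:resource}

In the model of \cite{wang2021wireless}, a smooth compact submanifold $\cM$ of Euclidean space stands for a very large interference network. A real signal $f\in L^2(\cM)$ records the states of the transmitters. A policy maps $f$ to a signal of resource levels, and it is trained to maximize expected performance under a resource budget. Stability concerns only this map, so the training objective plays no further role.

\subsection{Manifold Neural Network Policies}

The Laplace-Beltrami operator $\cL$ of $\cM$ is self-adjoint, nonnegative and has compact resolvent. Fix an orthonormal basis $\{\vp_i\}$ of $L^2(\cM)$ with $\cL\vp_i=\lambda_i\vp_i$. A bounded frequency response $h:\R\to\R$ defines the filter
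\begin{equation}\label{eqn:filter}
\bh(\cL)f=\sum_i h(\lambda_i)\ip{f}{\vp_i}\vp_i .
\end{equation}
We write $\|\cdot\|$ for both the $L^2$ norm and the operator norm. By Parseval's identity, the norm of an operator that is diagonal in an orthonormal basis is the supremum of the absolute values of its diagonal entries.

An MNN with $L$ layers and $F_l$ features in layer $l$ computes
\begin{equation}\label{eqn:mnn}
f_l^p=\sigma_l\Bigg(\sum_{q=1}^{F_{l-1}}\bh_l^{pq}(\cL)f_{l-1}^q\Bigg),
\qquad 1\le p\le F_l,\quad 1\le l\le L,
\end{equation}
with each $\sigma_l$ applied pointwise. When $F_0=F_L=1$, the input is $f_0^1=f$ and the output $f_L^1$ is written $\bm\phi(\bH,\cL,f)$, where $\bH$ is the collection of frequency responses.

\section{Stability Analysis}\label{sec:stability}

The definitions and assumptions below are those of \cite{wang2021wireless}. We begin with the noise model.

\begin{definition}[Absolute perturbations]\label{def:perturb}
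An absolute perturbation of $\cL$ of size $\epsilon$ is an operator $\cL'=\cL+\bA$, where $\bA$ is symmetric and $\|\bA\|=\epsilon<\infty$.
\end{definition}

Such an $\cL'$ is self-adjoint on the domain of $\cL$. Its resolvent is compact, since
\[
(\cL'+r)^{-1}=(\cL+r)^{-1}\big(\mathbf I+\bA(\cL+r)^{-1}\big)^{-1}\qquad\text{for } r>\epsilon .
\]
It therefore has an orthonormal eigenbasis $\{\vp'_j\}$ with eigenvalues $\lambda'_j$. Using these in \eqref{eqn:filter} and \eqref{eqn:mnn} defines $\bh(\cL')$ and $\bm\phi(\bH,\cL',f)$.

\subsection{Frequency difference threshold (FDT) filters}

For general self-adjoint operators, Lipschitz continuity of $h$ does not give a filter error of order $\epsilon$; see \cite[Section 1]{aleksandrov2011}. The additional hypothesis is that $h$ varies little within groups of eigenvalues that lie far from one another.

\begin{definition}[$\alpha$-separated spectrum]\label{def:spectrum}
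Let $\alpha>0$. A partition of the eigenvalues of $\cL$ into groups $\Lambda_1,\dots,\Lambda_N$ is $\alpha$-separated if any two eigenvalues in different groups differ by more than $\alpha$.
\end{definition}

\begin{definition}[$\alpha$-FDT filter]\label{def:fdt}
Given such a partition, $\bh(\cL)$ is an $\alpha$-FDT filter with tolerance $\Delta$ if $|h(\lambda)-h(\mu)|\le\Delta$ whenever $\lambda$ and $\mu$ lie in the same group.
\end{definition}

The groups may be infinite and may interlace, and eigenvalues may be repeated. Definition \ref{def:fdt} puts no condition on $h$ at the eigenvalues of $\cL'$.

\subsection{Manifold Neural Network Stability}

Theorem \ref{thm:main} needs one assumption on the filters and one on the nonlinearities.

\begin{assumption}\label{ass:filter}
Each frequency response satisfies $|h(a)|<1$ and $|h(a)-h(b)|\le B|a-b|$ for all $a,b\in\R$.
\end{assumption}

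\begin{assumption}\label{ass:activation}
Each activation satisfies $\sigma_l(0)=0$ and $|\sigma_l(a)-\sigma_l(b)|\le|a-b|$ for all $a,b\in\R$.
\end{assumption}

\begin{theorem}[MNN stability]\label{thm:main}
Take the MNN \eqref{eqn:mnn} with $F_0=F_L=1$ and $F_1=\dots=F_{L-1}=F$, under Assumptions \ref{ass:filter} and \ref{ass:activation}. Let $\cL'$ be an absolute perturbation of $\cL$ of size $\epsilon<\alpha$. Suppose that the filters are $\alpha$-FDT for a partition into $N$ groups, with tolerance $\Delta=\pi\epsilon/(2\alpha-2\epsilon)$. Then every $f\in L^2(\cM)$ satisfies
\begin{equation}\label{eqn:main}
\|\bm\phi(\bH,\cL,f)-\bm\phi(\bH,\cL',f)\|
\le LF^{L-1}\left(\frac{\min\{\pi N,5\}}{\alpha-\epsilon}+B\right)\epsilon\|f\|.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{app:proof}.
\end{proof}

Replacing the minimum by $\pi N$ gives \cite[Theorem 1]{wang2021wireless}. That statement also admits $\epsilon=\alpha$, where its constant is infinite and there is nothing to prove.

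The value of $\Delta$ is used only to collect constants. For any tolerance $\Delta\ge0$, the proof bounds the left side of \eqref{eqn:main} by
\[
LF^{L-1}\left(\Delta+B\epsilon+\frac{10\,\epsilon}{3(\alpha-\epsilon)}\right)\|f\|.
\]
The three terms come from variation within a group, displacement of eigenvalues, and mixing between groups. In particular, with $\alpha$, $B$ and $\Delta$ fixed, a policy can distinguish any number of groups with the same guarantee.

\section{Comparison of proofs}\label{sec:comparison}

Both proofs bound a single filter and then propagate the bound through the layers. The filter estimate is simplified in three places.

\emph{Decomposition.} In \cite{wang2021wireless}, the response is split into a component $h^{(0)}$ for the singleton groups and a component $h^{(l)}$ for each larger group. The two kinds get different arguments, and the error of $h^{(0)}$ is split again into three sums. Two of these steps need more justification than is given. The estimate for $h^{(0)}$ uses $|h^{(0)}|<1$, which $|h|<1$ does not imply. The estimate for $h^{(l)}$ treats it as within $\Delta$ of a constant, although it vanishes on the other larger groups. Our proof treats all groups alike and needs neither step.

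\emph{Eigenvalues.} The earlier proof pairs the two spectra in order, through the minimax principle. We only need each $\lambda'_j$ to be near some $\lambda_i$, which is one application of Parseval's identity.

\emph{Eigenfunctions.} The earlier proof cites the $\sin\theta$ theorem with the sharp constant $\pi/2$. Behind it are an integral formula for solutions of the Sylvester equation and a Fourier extremal result of Sz.-Nagy and Strausz; see \cite[Proposition 2.3 and Theorem 3.1]{seelmann2014}. We pay for mixing once, instead of once per group, so a sharp constant is unnecessary. Lemma \ref{lem:T}, which is proved in full, replaces this whole chain.

\section{Conclusions}\label{sec:conclusions}

We have proved the MNN stability theorem of \cite{wang2021wireless} without quoting any perturbation bound, and we have removed the growth of its constant with the number of eigenvalue groups. The manifold enters only through the existence of orthonormal eigenbases. The same proof therefore applies to graph neural networks with symmetric shift operators, with constants that do not depend on the number of nodes.

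\appendix
\section{Proof of Theorem \ref{thm:main}}\label{app:proof}

Put $\gamma=\alpha-\epsilon>0$. Since $\bA=\cL'-\cL$ and $\cL$ is self-adjoint,
\begin{equation}\label{eqn:entries}
\ip{\bA\vp'_j}{\vp_i}=(\lambda'_j-\lambda_i)\ip{\vp'_j}{\vp_i}.
\end{equation}
Squaring and summing over $i$ gives $\sum_i(\lambda'_j-\lambda_i)^2\ip{\vp'_j}{\vp_i}^2=\|\bA\vp'_j\|^2\le\epsilon^2$. The weights $\ip{\vp'_j}{\vp_i}^2$ sum to one. We thus obtain the classical residual bound: for each $j$ there is an index $n(j)$ with
\begin{equation}\label{eqn:near}
|\lambda'_j-\lambda_{n(j)}|\le\epsilon .
\end{equation}

\paragraph{Rounding the filter.}
Fix one frequency response $h$. Let $c_i$ be the midpoint of the infimum and supremum of $h$ on the group containing $\lambda_i$. Then $c_i$ depends only on that group, $|c_i|\le1$, and $|h(\lambda_i)-c_i|\le\Delta/2$. By \eqref{eqn:near} and Assumption \ref{ass:filter}, also $|h(\lambda'_j)-c_{n(j)}|\le B\epsilon+\Delta/2$. Hence the diagonal operators defined by
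\[
\bG\vp_i=c_i\vp_i,\qquad \bG'\vp'_j=c_{n(j)}\vp'_j
\]
have norm at most one and satisfy
\begin{equation}\label{eqn:round}
\|\bh(\cL)-\bG\|\le\Delta/2,\qquad \|\bh(\cL')-\bG'\|\le B\epsilon+\Delta/2 .
\end{equation}

To compare $\bG$ with $\bG'$ we use a small operator that agrees with the identity between distant frequencies.

\begin{lemma}\label{lem:T}
There is a linear operator $\bT$ on $L^2(\cM)$ with $\|\bT\|\le 5\epsilon/(3\gamma)$ such that
\begin{equation}\label{eqn:T}
\ip{\bT\vp'_j}{\vp_i}=\ip{\vp'_j}{\vp_i}\qquad\text{whenever } |\lambda'_j-\lambda_i|\ge\gamma .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:T}]
Let $\psi(t)=t/\max\{t^2,\gamma^2\}$, and let a dot denote differentiation. Direct integration gives $\int_\R\psi^2=8/(3\gamma)$ and $\int_\R\dot\psi^2=8/(3\gamma^3)$. For a finite sum $v=\sum_j a_j\vp'_j$, define
\[
u_i(s)=\Big\langle \bA\sum_j\psi(\lambda'_j-s)\,a_j\vp'_j,\ \vp_i\Big\rangle,
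\qquad
\bT v=\sum_i u_i(\lambda_i)\vp_i .
\]
Each $u_i$ is a finite combination of translates of $\psi$. It is continuous and piecewise $C^1$, it vanishes at infinity, and $u_i,\dot u_i\in L^2(\R)$. Therefore
\begin{equation}\label{eqn:ftc}
2u_i(\lambda_i)^2
=\int_{-\infty}^{\lambda_i}2u_i\dot u_i-\int_{\lambda_i}^{\infty}2u_i\dot u_i
\le\int_\R\big(\gamma^{-1}u_i^2+\gamma\,\dot u_i^2\big).
\end{equation}
Parseval's identity and $\|\bA\|=\epsilon$ give, for all but finitely many $s$,
\[
\sum_i u_i(s)^2\le\epsilon^2\sum_j a_j^2\,\psi(\lambda'_j-s)^2,
\qquad
\sum_i\dot u_i(s)^2\le\epsilon^2\sum_j a_j^2\,\dot\psi(\lambda'_j-s)^2 .
\]
Sum \eqref{eqn:ftc} over $i$. All terms are nonnegative, so the sum passes inside the integral and
\[
2\sum_i u_i(\lambda_i)^2
\le\epsilon^2\|v\|^2\int_\R\big(\gamma^{-1}\psi^2+\gamma\,\dot\psi^2\big)
=\frac{16\,\epsilon^2}{3\gamma^2}\|v\|^2 .
\]
So the series for $\bT v$ converges, and $\bT$ extends by density to an operator of norm at most $\sqrt{8/3}\,\epsilon/\gamma\le5\epsilon/(3\gamma)$. Finally, $\ip{\bT\vp'_j}{\vp_i}=\psi(\lambda'_j-\lambda_i)\ip{\bA\vp'_j}{\vp_i}$. Since $\psi(t)=1/t$ for $|t|\ge\gamma$, \eqref{eqn:T} follows from \eqref{eqn:entries}.
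\end{proof}

\paragraph{The commutator identity.}
We claim that
\begin{equation}\label{eqn:commutator}
\bG-\bG'=\bG\bT-\bT\bG' .
\end{equation}
Both sides are bounded, so it suffices to apply them to $\vp'_j$ and take the inner product with $\vp_i$. The two results are
\[
(c_i-c_{n(j)})\ip{\vp'_j}{\vp_i}
\qquad\text{and}\qquad
(c_i-c_{n(j)})\ip{\bT\vp'_j}{\vp_i}.
\]
If $\lambda_i$ and $\lambda_{n(j)}$ lie in the same group, both are zero. Otherwise $|\lambda_i-\lambda_{n(j)}|>\alpha$, so $|\lambda'_j-\lambda_i|>\gamma$ by \eqref{eqn:near}, and they are equal by \eqref{eqn:T}. This proves \eqref{eqn:commutator}.

It follows that $\|\bG-\bG'\|\le2\|\bT\|$. With \eqref{eqn:round} and $\Delta=\pi\epsilon/(2\gamma)$, we get
\[
\|\bh(\cL)-\bh(\cL')\|\le\Delta+B\epsilon+\frac{10\,\epsilon}{3\gamma}\le\Big(\frac5\gamma+B\Big)\epsilon ,
\]
because $\pi/2+10/3<5$. For $N\ge2$ we have $5=\min\{\pi N,5\}$. For $N=1$ all $c_i$ are equal, so $\bG=\bG'$, and \eqref{eqn:round} gives the same bound with $\pi/2$ in place of $5$. In both cases, every filter of the network satisfies
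\begin{equation}\label{eqn:filterbound}
\|\bh(\cL)-\bh(\cL')\|\le\eta:=\Big(\frac{\min\{\pi N,5\}}{\gamma}+B\Big)\epsilon .
\end{equation}

\paragraph{From filters to the network.}
Let $\tilde f_l^p$ be the features \eqref{eqn:mnn} computed with $\cL'$. Put $m_l=\max_p\|f_l^p\|$ and $e_l=\max_p\|f_l^p-\tilde f_l^p\|$, so that $m_0=\|f\|$ and $e_0=0$. Every filter has norm at most one. By \eqref{eqn:filterbound}, any signals $v,\tilde v$ satisfy
\[
\|\bh(\cL)v-\bh(\cL')\tilde v\|
\le\|(\bh(\cL)-\bh(\cL'))v\|+\|\bh(\cL')(v-\tilde v)\|
\le\eta\|v\|+\|v-\tilde v\| .
\]
Assumption \ref{ass:activation} and the triangle inequality in \eqref{eqn:mnn} now give
\[
m_l\le F_{l-1}m_{l-1},\qquad e_l\le F_{l-1}(\eta\,m_{l-1}+e_{l-1}).
\]
By induction, $m_l\le F_0\cdots F_{l-1}\|f\|$ and $e_l\le l\eta\,F_0\cdots F_{l-1}\|f\|$. At $l=L$ this reads $e_L\le LF^{L-1}\eta\|f\|$, which is \eqref{eqn:main}. \qed

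\end{document}
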